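# Worst-case attainability of Kendall's tau matrices by log-concave mixtures in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every Kendall's tau matrix is attained by a mixture of uniform laws on diagonals of the unit cube, whereas elliptical laws miss some. We ask how closely all $d\times d$ Kendall's tau matrices can be matched, entry by entry, by mixtures of $M$ arbitrary log-concave laws. A single Gaussian law always comes within $\gamma^*=0.2105\ldots$. We prove that if $d\to\infty$ and $M=o(\log d)$, the worst-case error tends to exactly $\gamma^*$. The same lower bound holds for a class of continuous mixtures that includes the skew-$t$ and generalized hyperbolic families. The order $\log d$ is sharp, because $M$ Gaussian components achieve an error of at most $5\sqrt{\log d/M}$.

## 1. When the scenarios have to look plausible

Suppose a risk manager is handed the Kendall rank correlations of many risk factors and must simulate from a model that respects them.

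McNeil, Nešlehová and Smith (2022) showed that if any continuous model does the job, an extremal mixture does. Its scenarios, however, lie on finitely many line segments. Elliptical copulas give more plausible scenarios, but the same authors showed that they can fail with only four risk factors.

The obvious remedy is to allow skewness, non-elliptical shapes, or a few regimes. We show that for a large class of such models, the remedy does not reduce the limiting worst-case error in high dimension $d$ unless the number of regimes is at least of order $\log d$.

## 2. The problem, stated precisely

Let $\boldsymbol X=(X_1,\dots,X_d)$ have continuous margins, and let $\boldsymbol X^*$ be an independent copy. With the convention $\operatorname{sign}(0)=1$, the matrix $P_\tau(\boldsymbol X)$ has entries
$$
\tau(X_i,X_j)=\mathrm E\{\operatorname{sign}(X_i-X_i^*)\operatorname{sign}(X_j-X_j^*)\}.
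$$
Write $\mathcal T_d$ for the set of these matrices, and put $\|A\|_\infty=\max_{i,j}|A_{ij}|$. We use two known facts.

- $\mathcal T_d$ is the cut polytope, the convex hull of the matrices $\boldsymbol s\boldsymbol s^\top$ with $\boldsymbol s\in\{\pm1\}^d$. The matrix $\sum_k w_k\boldsymbol s_k\boldsymbol s_k^\top$ is attained by mixing, with weights $w_k$, the uniform laws on the diagonals of $[0,1]^d$ with directions $\boldsymbol s_k$ (McNeil et al., 2022).
- An elliptical copula with correlation parameters $P_{ij}$ has Kendall's taus $(2/\pi)\arcsin P_{ij}$ (Lindskog et al., 2002).

Each $P\in\mathcal T_d$ is a correlation matrix, so it can serve as the parameter of a Gaussian copula. The resulting error at an entry of modulus $t$ is
$$
\gamma(t)=t-\frac2\pi\arcsin t .
$$
This is largest at $t^*=\sqrt{1-4/\pi^2}$, where it equals $\gamma^*=0.2105\ldots$. Two questions arise.

- Can a richer class of models guarantee an error below $\gamma^*$ in every dimension?
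- If it is a class of mixtures, how many components does it need?

Earlier work concerns the elliptical case. Besides the counterexample of McNeil et al. (2022), Hansen (2026) proved that Gaussian copulas fill a vanishing fraction of the volume of $\mathcal T_d$. The arcsine loss also governs the rounding algorithm of Goemans and Williamson (1995), for which Karloff (1999) and Alon et al. (2002) built worst cases from the discrete cube. For Gaussian laws alone, our lower bound follows in substance from their examples. That reasoning depends on the arcsine formula, which is not available for the models below.

## 3. Log-concave mixtures have more room

A law is *log-concave* if it has a log-concave density on the affine hull of its support. Products and affine images of such laws are log-concave (Borell, 1974). Gaussian laws, skew-normal laws and uniform laws on convex sets are examples. So are the extremal copulas.

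**An example beyond the elliptical range.** Let $E_1,E_2,E_3$ be independent standard exponential variables, and set
$$
\boldsymbol X=(E_1+E_2+E_3,\ E_1-E_2-E_3,\ -E_1+E_2-E_3,\ -E_1-E_2+E_3).
$$
This vector is log-concave. Any two components of $\boldsymbol X-\boldsymbol X^*$ have the form $L+S$ and $L-S$, where $L$ is standard Laplace and $S$ is independent with density $(1+|s|)e^{-|s|}/4$. Since $\Pr(|L|>|S|)=\mathrm Ee^{-|S|}=3/8$, all six Kendall's taus equal $-1/4$. An elliptical copula would need the common correlation $\sin(-\pi/8)<-1/3$, which is impossible in dimension four.

We treat finite and continuous mixtures together by measuring how much the conditional law moves with the mixing variable.

**Definition.** Let $M\ge1$ be an integer. A $d$-vector $\boldsymbol X$ with continuous margins belongs to $\mathcal L(d,M)$ if there are a random variable $W$, with values in a Borel set $\mathcal W\subseteq\mathbb R$, and conditional laws $\mu_w$ of $\boldsymbol X$ given $W=w$, such that:

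1. every $\mu_w$ is log-concave;
2. for all $i,j$ and all $a,b\in(-\infty,\infty]$, the function $w\mapsto\mu_w\{\boldsymbol z:z_i\le a,\ z_j\le b\}$ has total variation at most $M$ on $\mathcal W$.

Subvectors of $\boldsymbol X$ inherit both properties. Provided their margins are continuous, the following models are covered.

- **Finite mixtures.** A mixture of at most $M$ log-concave laws lies in $\mathcal L(d,M)$. Take $W$ to be the component label.
- **Location-scale mixtures.** Let $\boldsymbol X=\boldsymbol m+W\boldsymbol\beta+\sqrt W\,\boldsymbol Y$, with $\boldsymbol Y$ log-concave and independent of $W>0$. Then $\boldsymbol X\in\mathcal L(d,4)$. Indeed, the threshold $(a-m_i)w^{-1/2}-\beta_iw^{1/2}$ has at most two intervals of monotonicity, and an increment of a bivariate distribution function is bounded by the sum of the absolute increments of its margins. This includes the $t$, skew-$t$ and generalized hyperbolic families.
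- **Regimes of such models.** A mixture of $M$ location-scale mixtures lies in $\mathcal L(d,5M)$. Map the ranges of the mixing variables increasingly into $M$ disjoint intervals.

## 4. What the extra room is worth

For $d\ge2$, define the worst-case error
$$
e(d,M)=\sup_{P\in\mathcal T_d}\ \inf_{\boldsymbol X\in\mathcal L(d,M)}\|P_\tau(\boldsymbol X)-P\|_\infty .
$$

**Theorem 1: The logarithmic threshold.**

(a) For all $d\ge2$ and $M\ge1$,
$$
e(d,M)\le\min\Big\{\gamma^*,\ 5\sqrt{\log d/M}\Big\}.
$$
This bound is achieved by mixtures of at most $M$ Gaussian laws.

(b) For every $\eta>0$ there is $c>0$ such that
$$
e(d,M)\ge\gamma^*-\eta\qquad\text{whenever }1\le M\le c\log d .
$$

Thus $e(d,M)\to\gamma^*$ when $M=o(\log d)$. For each fixed tolerance in $(0,\gamma^*)$, the least $M$ that guarantees it is of order $\log d$ as $d\to\infty$. Both conclusions also hold for mixtures of $M$ log-concave laws, and for mixtures of $M$ Gaussian laws.

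One explicit matrix is responsible for part (b). Index $2^n$ variables by the points $x\in\{\pm1\}^n$, and put
$$
H(x,y)=\frac1n\sum_{i=1}^n x_iy_i .
$$
This is the Kendall's tau matrix of an extremal mixture with $n$ equally weighted components. A small enough fraction of that number of components gains almost nothing over one Gaussian law, at any fixed level of correlation.

**Theorem 2: A matrix that is hard at every level.** For all $t,\eta\in(0,1)$ there is $c>0$ with the following property. If $1\le M\le cn$ and $\boldsymbol X\in\mathcal L(2^n,M)$, there are $x,y\in\{\pm1\}^n$ such that
$$
\big|\,|H(x,y)|-t\,\big|\le\eta
\qquad\text{and}\qquad
|\tau(X_x,X_y)-H(x,y)|\ge\gamma(t)-\eta .
$$

To prove this, we regard $x\mapsto\operatorname{sign}(X_x-X_x^*)$ as a random Boolean function. In the extremal mixture it is, up to sign, a randomly chosen coordinate $x_i$. We show that a log-concave law cannot choose an influential coordinate at random from a large set. We then show that mixing adds only $O(M)$ influential coordinates, which can be frozen.

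Several of the tools are borrowed. The use of Majority Is Stablest on the odd part of a function follows Khot et al. (2007). Polynomial approximation of thresholds under log-concave laws is due to Kalai et al. (2008). Freezing coordinates to raise noise stability is the method of the regularity lemma in Jones (2016). Counting coordinates by entropy is the idea of Impagliazzo et al. (2014), used for lower bounds by Chan et al. (2016). The new steps are Proposition 3 and the linear dependence on $M$ in Lemmas 4 and 5.

## 5. A detour through the discrete cube

Fix $t\in(0,1)$ and put $B=1/(1-t)$. Constants may depend on $t$ and on stated tolerances, but never on a dimension, a distribution or $M$. A maximum over the empty set is zero.

For a finite set $D$ and $f:\{\pm1\}^D\to\mathbb R$, let $\hat f(S)$ be the average of $f(x)\prod_{i\in S}x_i$. Write $\|f\|^2$ for the average of $f^2$, so that $\|f\|^2=\sum_S\hat f(S)^2$. Define
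$$
I_i(f)=\sum_{S\ni i}t^{|S|}\hat f(S)^2,
\qquad
\Delta(f)=\sum_{|S|\text{ odd}}t^{|S|}\hat f(S)^2 .
$$
We call $I_i(f)$ the influence of coordinate $i$. Its square root is a seminorm. Because $kt^k\le B$ for all $k$,
$$
I_i(f)\le\|f\|^2,\qquad \sum_iI_i(f)\le B\|f\|^2. \tag{1}
$$

Let $\mathrm E_\pm$ denote expectation over a uniform point $x$ and an independent vector $b$ of independent signs with mean $\pm t$. Write $xb$ for the coordinatewise product. For fixed $b$, the average of $f(x)f(xb)$ is $\sum_S\hat f(S)^2\prod_{i\in S}b_i$. Hence
$$
\Delta(f)=\tfrac12\big[\mathrm E_+\{f(x)f(xb)\}-\mathrm E_-\{f(x)f(xb)\}\big] \tag{2}
$$
and
$$
I_i(f)=\frac{t}{1-t^2}\,\mathrm E_+\{f(x)f(xb)(b_i-t)\}. \tag{3}
$$

We need the following result of Mossel et al. (2010).

**Majority Is Stablest.** For every $\eta>0$ there is $\delta>0$ such that any $g:\{\pm1\}^D\to[-1,1]$ with mean zero and $\max_i\sum_{S\ni i}\hat g(S)^2\le\delta$ satisfies
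$$
\sum_St^{|S|}\hat g(S)^2\le\frac2\pi\arcsin t+\eta .
$$

**Lemma 1.** For every $\eta>0$ there is $A_1>0$ such that every $f:\{\pm1\}^D\to[-1,1]$ satisfies
$$
\Delta(f)\le\frac2\pi\arcsin t+\eta+A_1\max_iI_i(f).
$$

*Proof.* Take $\delta$ from Majority Is Stablest with tolerance $\eta/2$. Choose $r\in(0,1)$ with $B(1-r^2)\le\eta/2$, and then an integer $k$ with $r^{2k}\le\delta/2$. Put $A_1=2/(\delta t^k)$. Since $\Delta(f)\le1$, we may assume that $\max_iI_i(f)\le1/A_1$.

Let $g(x)$ be the expectation of $\{f(xb')-f(-xb')\}/2$, where $b'$ has independent signs with mean $r$. Then $|g|\le1$. Also $\hat g(S)=r^{|S|}\hat f(S)$ for odd $|S|$, and $\hat g(S)=0$ otherwise. Splitting the sum at $|S|=k$ gives
$$
\sum_{S\ni i}\hat g(S)^2\le t^{-k}I_i(f)+r^{2k}\le\delta .
$$
So $\Delta(g)\le(2/\pi)\arcsin t+\eta/2$. Finally,
$$
\Delta(f)-\Delta(g)\le(1-r^2)\sum_S|S|t^{|S|}\hat f(S)^2\le\eta/2. \qquad\square
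$$

## 6. Why one log-concave law falls short

Two properties of log-concave laws will be used.

- A log-concave variable $\zeta$ with mean zero and variance one has density at most $1$, and $\Pr(|\zeta|>u)\le e^{1-u}$ for $u>1$ (Lovász and Vempala, 2007).
- For each $k$ there is $C_k$ such that, for every log-concave vector $\boldsymbol Z$ in any dimension and every polynomial $p$ of degree at most $k$,
$$
\mathrm E\,p(\boldsymbol Z)^2\le C_k\{\mathrm E|p(\boldsymbol Z)|\}^2 \tag{4}
$$
(Bobkov, 2000; Carbery and Wright, 2001).

The next lemma is known (Kalai et al., 2008). We include a short proof.

**Lemma 2.** For every $\varepsilon>0$ there is $k$ such that every real log-concave variable $\xi$ admits a polynomial $p$ of degree at most $k$ with $\mathrm E\{\operatorname{sign}\xi-p(\xi)\}^2\le\varepsilon^2$.

*Proof.* A constant $\xi$ is trivial. Otherwise rescale so that $\xi=\zeta-\theta$, with $\zeta$ standardized. If $|\theta|\ge2/\varepsilon$, a constant polynomial works by Chebyshev's inequality.

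If the claim fails, there are therefore pairs $(\zeta_k,\theta_k)$, with $|\theta_k|\le2/\varepsilon$, for which degree $k$ is insufficient. Along a subsequence, $\theta_k\to\theta$ and $\zeta_k\to\zeta$ in law. The limit has no atoms and has exponential tails, so polynomials are dense in its $L^2$ space. Choose $p$ with $\mathrm E\{\operatorname{sign}(\zeta-\theta)-p(\zeta)\}^2<\varepsilon^2$.

By the uniform tail bound and the absence of an atom at $\theta$, the same inequality holds for $(\zeta_k,\theta_k)$ far enough along the subsequence. This is a contradiction once $k\ge\deg p$. $\square$

Lemma 1 calls for a bound on the expected largest influence. Kendall's taus determine only the expected influences, through (3). For the extremal mixture behind $H$, the largest influence is always $t$, although each expected influence is $t/n$. Log-concavity rules out this discrepancy.

**Proposition 3.** For every $\eta>0$ there is $A>0$ with the following property. If $\boldsymbol Z=(Z_x:x\in\{\pm1\}^D)$ is log-concave and $f(x)=\operatorname{sign}Z_x$, then
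$$
\mathrm E\,\Delta(f)\le\frac2\pi\arcsin t+\eta+A\max_i\mathrm E\,I_i(f).
$$

*Proof.* Let $\varepsilon\in(0,1)$ and $\beta>0$, and take $k$ from Lemma 2. For each $x$, choose a polynomial $p_x$ approximating the sign of $Z_x$, and put $g(x)=p_x(Z_x)$. Then
$$
\mathrm E\|f-g\|^2\le\varepsilon^2,\qquad \mathrm E\|g\|^2\le4 .
$$
By (1), $\sum_i\mathrm E\,I_i(g)\le4B$. Hence the nonrandom set
$$
R=\{i:\mathrm E\,I_i(g)>\beta\}
$$
has at most $4B/\beta$ elements.

Each $I_i(g)$ is a nonnegative polynomial in $\boldsymbol Z$ of degree at most $2k$. By (4),
$$
\mathrm E\max_{i\notin R}I_i(g)
\le\Big\{\sum_{i\notin R}\mathrm E\,I_i(g)^2\Big\}^{1/2}
\le\Big[C_{2k}\sum_{i\notin R}\{\mathrm E\,I_i(g)\}^2\Big]^{1/2}
\le2\sqrt{BC_{2k}\beta}.
$$
For $i\notin R$, use $I_i(f)\le2I_i(g)+2\|f-g\|^2$. For $i\in R$, bound the maximum of the $I_i(f)$ by their sum. This gives
$$
\mathrm E\max_iI_i(f)\le2\varepsilon^2+4\sqrt{BC_{2k}\beta}+\frac{4B}{\beta}\max_i\mathrm E\,I_i(f). \tag{5}
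$$

Take $A_1$ from Lemma 1 with tolerance $\eta/2$. Choose first $\varepsilon$, and then $\beta$, so that the first two terms on the right of (5) sum to at most $\eta/(2A_1)$. The claim follows with $A=4A_1B/\beta$. $\square$

## 7. Why a few more do not help

Now let $\boldsymbol X\in\mathcal L(2^n,M)$ be indexed by $\{\pm1\}^n$. Take an independent copy $(\boldsymbol X^*,W^*)$ of $(\boldsymbol X,W)$, and put
$$
V=(W,W^*),\qquad f(x)=\operatorname{sign}(X_x-X_x^*),\qquad
\tau_v(x,y)=\mathrm E\{f(x)f(y)\mid V=v\}.
$$
Given $V=v$, the vector $\boldsymbol X-\boldsymbol X^*$ is log-concave.

A mixture of $M$ components has $M^2$ values of $V$, so treating them one by one would only reach $M$ of order $\sqrt n$. The following lemma avoids this loss.

**Lemma 4.** For every $\varepsilon>0$ there is $C$ with the following property. There is a set $\Phi$ of at most $e^{CM}$ measurable functions $\mathcal W^2\to[-1,1]$ such that each pair $x,y$ has some $\varphi_{xy}\in\Phi$ with
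$$
\mathrm E|\tau_V(x,y)-\varphi_{xy}(V)|\le\varepsilon .
$$

*Proof.* Put $K=\lceil8/\varepsilon\rceil$, $L=\lceil8K^4/\varepsilon\rceil$ and $N=4ML$.

Split the real line into $K$ consecutive intervals, closed on the right, that are equally likely for $X_x$. Let $\ell_x$ and $\ell_x^*$ be the labels of the intervals containing $X_x$ and $X_x^*$. Then $f(x)=\operatorname{sign}(\ell_x-\ell_x^*)$ unless the labels agree, which has probability $1/K$.

For $\alpha,\alpha'\in\{1,\dots,K\}^2$, set
$$
\pi_\alpha(w)=\Pr\{(\ell_x,\ell_y)=\alpha\mid W=w\},\qquad
\sigma_{\alpha\alpha'}=\operatorname{sign}(\alpha_1-\alpha_1')\operatorname{sign}(\alpha_2-\alpha_2').
$$
It follows that
$$
\mathrm E\Big|\tau_V(x,y)-\sum_{\alpha,\alpha'}\sigma_{\alpha\alpha'}\pi_\alpha(W)\pi_{\alpha'}(W^*)\Big|\le\frac4K. \tag{6}
$$

Each $\pi_\alpha$ is a signed sum of at most four of the functions in the definition of $\mathcal L(d,M)$. Its variation is therefore at most $4M$.

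Partition the line into the quantiles of $W$ of orders $1/N,\dots,(N-1)/N$, taken as singletons, and the remaining open intervals. There are at most $2N$ pieces, and each interval has probability at most $1/N$. On each piece that meets $\mathcal W$, replace $\pi_\alpha$ by one of its values there, rounded to a multiple of $1/L$. The resulting step function $q_\alpha$, with values in $[0,1]$, satisfies
$$
\mathrm E|\pi_\alpha(W)-q_\alpha(W)|\le\frac{4M}N+\frac1L=\frac2L .
$$

Let $\varphi_{xy}(w,w^*)$ be $\sum_{\alpha,\alpha'}\sigma_{\alpha\alpha'}q_\alpha(w)q_{\alpha'}(w^*)$, truncated to $[-1,1]$. By (6), its error is at most $4/K+4K^4/L\le\varepsilon$. The partition does not depend on $x,y$, so at most $(L+1)^{2NK^2}$ functions can arise. This number has the form $e^{CM}$. $\square$

A *subcube* $Q$ is obtained by fixing some coordinates of $x$. We regard the restriction $f_Q$ of $f$ as a function of the free coordinates. On $Q$, the expectations $\mathrm E_\pm$ randomize only those coordinates. For each free coordinate $i$, put
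$$
a_i^Q(v)=\mathrm E\{I_i(f_Q)\mid V=v\}.
$$

**Lemma 5.** For every $\varepsilon>0$ there is $C$ such that some subcube $Q$, with at most $CM$ fixed coordinates, satisfies
$$
\mathrm E\max_ia_i^Q(V)\le2\varepsilon .
$$

*Proof.* Apply Lemma 4 with tolerance $\varepsilon'=\varepsilon(1-t^2)/3$.

*Step 1: in any subcube, few coordinates matter.* Fix a subcube $Q$. Under $\mathrm E_+$, consider the random element $\Theta=\varphi_{x,xb}$ of $\Phi$. Write $\mathrm{MI}$ for mutual information. Since the $b_i$ are independent,
$$
\sum_i\mathrm{MI}(b_i;\Theta)\le\mathrm{MI}(b;\Theta)\le\log|\Phi| .
$$
Thus the set $J$ of free coordinates with $\mathrm{MI}(b_i;\Theta)>\varepsilon'^2/2$ has size at most $C'M$, where $C'$ depends only on $t$ and $\varepsilon$.

For a free coordinate $i\notin J$, Pinsker's inequality bounds the covariance of $b_i$ with any $[-1,1]$-valued function of $\Theta$ by $\varepsilon'$ in absolute value. In particular,
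$$
|\mathrm E_+\{\Theta(v)(b_i-t)\}|\le\varepsilon'\qquad\text{for every }v .
$$
Taking conditional expectations in (3), we obtain
$$
a_i^Q(v)\le\frac1{1-t^2}\Big\{\varepsilon'+2\,\mathrm E_+|\tau_v(x,xb)-\varphi_{x,xb}(v)|\Big\}.
$$
The right-hand side does not depend on $i$. Lemma 4 now gives
$$
\mathrm E\max_{i\notin J}a_i^Q(V)\le\varepsilon. \tag{7}
$$

*Step 2: freezing them makes progress.* Define
$$
\Psi(Q)=\mathrm E\sum_St^{|S|}\hat f_Q(S)^2\in[0,1].
$$
Suppose that $Q$ fails the conclusion of the lemma. By (7), $\mathrm E\max_{i\in J}a_i^Q(V)>\varepsilon$.

Fix the coordinates in $J$ in all possible ways. By Parseval's identity in those coordinates, the average of $\Psi$ over the resulting subcubes is
$$
\mathrm E\sum_St^{|S\setminus J|}\hat f_Q(S)^2 .
$$
Always $t^{|S\setminus J|}\ge t^{|S|}$, and if $S$ meets $J$, then $t^{|S\setminus J|}-t^{|S|}\ge(1-t)t^{|S|}$. Conditioning on $V$, we see that this average exceeds $\Psi(Q)$ by at least
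$$
(1-t)\,\mathrm E\max_{i\in J}a_i^Q(V)>(1-t)\varepsilon .
$$
So one of these subcubes raises $\Psi$ by more than $(1-t)\varepsilon$.

Start from the whole cube and repeat this step for as long as the conclusion fails. There are at most $1/\{(1-t)\varepsilon\}$ steps, and each fixes at most $C'M$ coordinates. $\square$

## 8. Putting the pieces together

**Proof of Theorem 2.** Take $A$ from Proposition 3 with tolerance $\eta/4$. Take $C$ and $Q$ from Lemma 5 with $\varepsilon=\eta/(8A)$. Apply Proposition 3 to $f_Q$ conditionally on $V$, and average. This yields
$$
\mathrm E\,\Delta(f_Q)\le\frac2\pi\arcsin t+\frac\eta2 .
$$
By (2), this says that on $Q$,
$$
\tfrac12\{\mathrm E_+\tau(X_x,X_{xb})-\mathrm E_-\tau(X_x,X_{xb})\}\le\frac2\pi\arcsin t+\frac\eta2. \tag{8}
$$

Put $c=\min\{\eta/(4C),\ \eta^3/32\}$, and let $m$ be the number of fixed coordinates of $Q$. If $1\le M\le cn$, then $m/n\le\eta/4$ and $n\ge32/\eta^3$.

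Under $\mathrm E_\pm$, the entry $H(x,xb)$ has mean $\{m\pm t(n-m)\}/n$ and variance at most $1/n$. In particular,
$$
\tfrac12\{\mathrm E_+H(x,xb)-\mathrm E_-H(x,xb)\}=t(1-m/n)\ge t-\frac\eta4. \tag{9}
$$
The two means lie within $\eta/2$ of $t$ and $-t$, respectively. By Chebyshev's inequality, under either expectation the condition $\big|\,|H(x,xb)|-t\,\big|\le\eta$ fails with probability at most $4/(n\eta^2)\le\eta/8$.

Let $e$ be the largest error $|\tau(X_x,X_y)-H(x,y)|$ among pairs satisfying this condition. The error at any other pair is at most $2$. Subtracting (8) from (9) gives
$$
e+\frac\eta4\ge\gamma(t)-\frac{3\eta}4 . \qquad\square
$$

**Proof of Theorem 1.** For (b), we may assume $\eta<1$. Put $n=\lfloor\log_2d\rfloor\ge(\log d)/2$. Extend $H$ to a matrix in $\mathcal T_d$ by appending independent variables to a vector that attains it. Now apply Theorem 2, with $t=t^*$, to the first $2^n$ components of any $\boldsymbol X\in\mathcal L(d,M)$.

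For (a), the bound $\gamma^*$ was explained in Section 2, and it settles the case $M=1$. Let $M\ge2$ and $P\in\mathcal T_d$. Draw $M$ independent observations $\boldsymbol Y_1,\dots,\boldsymbol Y_M$ from a vector that attains $P$, and let $\hat P$ be their sample Kendall matrix. The inequality of Hoeffding (1963) for U-statistics gives
$$
\Pr(|\hat P_{ij}-P_{ij}|\ge u)\le2\exp(-\lfloor M/2\rfloor u^2/2).
$$
Take $u^2=4\log d/\lfloor M/2\rfloor$. A union bound over the $d(d-1)/2$ pairs shows that some sample without ties satisfies
$$
\|\hat P-P\|_\infty\le\sqrt{12\log d/M}.
$$

Mix, with equal weights, the Gaussian laws with means $\boldsymbol Y_1,\dots,\boldsymbol Y_M$ and covariance $\sigma^2$ times the identity. As $\sigma\to0$, the off-diagonal Kendall's taus of this mixture tend to $(1-1/M)\hat P_{ij}$. Since $\sqrt{12\log d/M}+1/M<5\sqrt{\log d/M}$, a small $\sigma$ gives the claim. $\square$

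## 9. What is left to ask

The obstruction is not an artefact of $H$ being singular. Mixing $H$ with the identity matrix, with weight $\eta$ on the latter, gives a positive definite Kendall's tau matrix and changes every error by at most $\eta$.

The lower bound is asymptotic and concerns the worst case. Our proof gives no useful value of $c$, and the example in Section 3 shows that log-concavity can help for a particular matrix in low dimension.

Finally, Theorem 1 determines the order in $d$ of the number of components needed for a fixed error $\varepsilon<\gamma^*$. We do not know whether the factor $\varepsilon^{-2}$ implied by part (a) is also necessary.

## References

Alon, N., Sudakov, B., and Zwick, U. (2002). Constructing worst case instances for semidefinite programming based approximation algorithms. *SIAM J. Discrete Math.*, 15:58–72.

Bobkov, S. G. (2000). Remarks on the growth of $L^p$-norms of polynomials. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1745, pages 27–35. Springer.

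Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.*, 12:239–252.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8:233–248.

Chan, S. O., Lee, J. R., Raghavendra, P., and Steurer, D. (2016). Approximate constraint satisfaction requires large LP relaxations. *J. ACM*, 63(4), Article 34.

Goemans, M. X. and Williamson, D. P. (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 42:1115–1145.

Hansen, P. R. (2026). The cut polytope inside the elliptope: the geometry of Kendall and Pearson correlation matrices. arXiv:2612.47577.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30.

Impagliazzo, R., Moore, C., and Russell, A. (2014). An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 28:173–176.

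Jones, C. (2016). A noisy-influence regularity lemma for Boolean functions. arXiv:1610.06950.

Kalai, A. T., Klivans, A. R., Mansour, Y., and Servedio, R. A. (2008). Agnostically learning halfspaces. *SIAM J. Comput.*, 37:1777–1805.

Karloff, H. (1999). How good is the Goemans–Williamson MAX CUT algorithm? *SIAM J. Comput.*, 29:336–350.

Khot, S., Kindler, G., Mossel, E., and O'Donnell, R. (2007). Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 37:319–357.

Lindskog, F., McNeil, A. J., and Schmock, U. (2002). Kendall's tau for elliptical distributions. In *Credit Risk: Measurement, Evaluation and Management*, pages 149–156. Springer.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 30:307–358.

McNeil, A. J., Nešlehová, J. G., and Smith, A. D. (2022). On attainability of Kendall's tau matrices and concordance signatures. *J. Multivariate Anal.*, 191:105033. arXiv:2009.08130.

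Mossel, E., O'Donnell, R., and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.*, 171:295–341.
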